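# L1 MINIMIZATION GIVES ℓ2 RECOVERY ON COUNT-SKETCH MATRICES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On dense random matrices, L1 minimization recovers any fixed signal with ℓ2 error comparable to that of its best $k$-sparse approximation. On the sparse Count-Sketch matrix, this guarantee was known for purpose-built decoders, while L1 minimization had only an ℓ1 guarantee. We show that plain L1 minimization achieves the ℓ2 guarantee on a Count-Sketch matrix with $O(k\log n)$ rows and $O(\log n)$ nonzeros per column. The result holds with probability $1-o(1)$ for each fixed signal, measured exactly, whenever $(\log\log n)^5\le k\le n^{0.49}$. The proof merges pairs of rows to show that the optimum of the linear program has no isolated large errors.

**Index Terms**— Sparse recovery, compressed sensing, basis pursuit, Count-Sketch

## 1. INTRODUCTION

In compressed sensing we estimate $x\in\mathbb R^n$ from $Ax$, where $A\in\mathbb R^{m\times n}$ and $m\ll n$. The standard decoder is L1 minimization:

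$$\widehat x\in\arg\min\{\|z\|_1 : Az=Ax\}.\tag{1}$$

Let $H_k(x)$ keep the $k$ largest entries of $x$. A scheme has the $\ell_p/\ell_p$ guarantee if

$$\|\widehat x-x\|_p\le C\,\|x-H_k(x)\|_p.\tag{2}$$

For $p=2$ and $m=o(n)$, no matrix achieves this for all $x$ at once [4]. One therefore asks that it hold with high probability for each $x$. Gaussian matrices achieve this with the decoder (1) [5], but they are slow to apply and to update. The usual sparse alternative is the following.

**Definition 1.1** ([3]). *A* Count-Sketch matrix *with $d$ blocks of $k$ rows is a random $dk\times n$ matrix. Independently in each block, each column has one nonzero entry, which lies in a uniformly random row and is a uniformly random sign.*

On sparse matrices, (1) has the $\ell_1/\ell_1$ guarantee [2]. That analysis ignores the signs, so it cannot show that the tail of $x$ cancels in the measurements. Price [1] raised this issue for the greedy ℓ1 decoder SSMP, asking whether it gives ℓ2 recovery on Count-Sketch. We answer the corresponding question for L1 minimization itself.

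**Theorem 1.2.** *For every sufficiently large constant $\Lambda$ there is a constant $C$ with the following property. Let $C\le k\le n^{0.49}$, and let $A$ be a Count-Sketch matrix with $d=\lceil\Lambda\ln n\rceil$ blocks of $k$ rows. For each $x\in\mathbb R^n$, with probability at least*

$$1-1/n-d\,e^{-k^{1/4}},$$

*every minimizer $\widehat x$ of (1) satisfies (2) for all $1\le p\le2$.*

The failure probability is $o(1)$ for $k\ge(\ln\ln n)^5$ and at most $2/n$ for $k\ge\ln^5n$. The number of rows is optimal up to a constant, for any matrix and decoder [8]. The decoder has no parameters and needs no estimate of the size of the tail.

For $k>n^{0.49}$, one can pad $x$ with zeros to length $k^3$. The theorem then applies to the padded program, still with $O(k\log n)$ rows.

### 1.1. Related work.

The closest results are the $\ell_2/\ell_2$ theorems for (1) on dense matrices. They are due to Wojtaszczyk [5] for Gaussian entries and to DeVore, Petrova and Wojtaszczyk [6] for subgaussian entries; see also [7]. These proofs use the fact that every $h\in\ker A$ has $\|h\|_2=O(\|h\|_1/\sqrt k)$. Sparse random matrices lack this property [12], and in Section 2 we see that Count-Sketch violates it by a factor $\Omega(\sqrt k/\log n)$.

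L1 minimization on sparse matrices has been analyzed through expansion [2] and through LDPC codes [18]. Experiments in [2] found that sparse matrices perform much like Gaussian ones. The $\ell_2/\ell_2$ schemes for sparse matrices in [3, 9, 10, 11] use combinatorial decoders. To our knowledge, no $\ell_2/\ell_2$ bound was known for (1) on Count-Sketch.

We borrow several tools:

- Leaving out one column is standard in high-dimensional regression [13].
- The use of VC dimension to bound dual vectors follows [14].
- The concentration argument in Lemma 4.1 is as in [15].
- The final collision count adapts one from [2].

The new ingredient is the merging of rows in Section 3, which is in the spirit of the ghost sample of [19].

## 2. L1 MINIMIZATION AND ITS DUAL

Write $a_l$ for column $l$ of $A$, and $B_j$ for the set of columns that are nonzero in row $j$. Blocks are indexed by $\ell$, and $v^{(\ell)}\in\mathbb R^k$ is the part of $v\in\mathbb R^m$ in block $\ell$. Set

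$$\kappa=\Lambda^{1/4},\qquad \lambda=\tfrac18\ln n.$$

Throughout, $\Lambda$ is large, and $k$ (hence $n$) is large in terms of $\Lambda$.

If $x$ has at most $\kappa^2k$ nonzeros, we will see that it is recovered exactly. Otherwise, by continuity there is a $\tau>0$ with $\sum_l\min(x_l^2,\tau^2)=\kappa^2k\tau^2$. Let $y$ be $x$ with its entries clipped to $[-\tau,\tau]$. Let $S=\{l:|x_l|>\tau\}$ and $\rho=\kappa\tau$. Then

$$|S|\le\kappa^2k,\qquad \|y\|_2^2=k\rho^2,$$

so $\rho$ is the typical size of an entry of $Ay$. For $1\le p\le 2$,

$$\kappa^2k\tau^p\le\|y\|_p^p\le k\tau^p+\|x-H_k(x)\|_p^p.$$

Since $\kappa^2\ge 2$, this gives

$$k^{1/p}\tau\le\|y\|_p\le2\|x-H_k(x)\|_p.\tag{3}$$

Our main task is to show that the error $h=\widehat x-x$ has $\|h\|_2=O(\sqrt k\rho)$.

By linear programming duality, there is a $v\in\mathbb R^m$ such that, for every $l$,

$$|\langle v,a_l\rangle|\le1\quad\text{and}\quad\langle v,a_l\rangle(x_l+h_l)=|x_l+h_l|.\tag{4}$$

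We think of $v_j$ as the price of changing measurement $j$.

More generally, call a pair $(h,v)$ *stationary* if $Ah=0$ and (4) holds for every $l$, with the possible exception of one index $i$ at which $h_i=0$ and $|\langle v,a_i\rangle|\le14$. Call $v$ *tame* if a fresh random column $a$ has $\Pr[|\langle v,a\rangle|>1]\le n^{-1/2}$.

**Lemma 2.1.** *(a) With probability at least $1-n^{-2}$, every $v$ that has $|\langle v,a_l\rangle|\le1$ for all but at most one $l$ is tame.*

*(b) If $v$ is tame, then $\|v\|_\infty\le1$, $\Pr[|\langle v,a\rangle|>14]\le n^{-3}$, and*

$$\prod_{\ell=1}^d\Big(\frac1k\sum_{j=1}^k\cosh(\lambda v^{(\ell)}_j)\Big)\le n.\tag{5}$$

**Lemma 2.2.** *With probability at least $1-O(n^{-2})-de^{-k^{1/4}}$, every stationary pair satisfies*

$$\|h+y\|_1\le24\Lambda k\rho\quad\text{and}\quad\|v\|_1\ge1000k.$$

Since $\|h_{B_j}\|_2\le\|(h+y)_{B_j}\|_1+\|y_{B_j}\|_2$, the first bound implies that in every block

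$$\frac1k\sum_{j\text{ in the block}}\|h_{B_j}\|_2\le25\Lambda\rho.\tag{6}$$

For a dense matrix, the ℓ1 bound would essentially finish the proof. For Count-Sketch it does not. Let $A'$ be $A$ without column $i$. Lemma 2.1 gives $\|A'^{\top}v\|_\infty\ge\|v\|_\infty$ for all $v$, so by duality $a_i=A'u$ for some $u$ with $\|u\|_1\le d$. Hence $\ker A$ contains a vector with one entry equal to $1$ and ℓ1 norm at most $d+1$. We must show that the optimum does not use such vectors.

Section 3 does this, assuming the two lemmas above. Section 4 proves the lemmas and then the theorem.

## 3. PROOF THAT LARGE ERRORS ARE NOT ISOLATED

Fix a coordinate $i$. Let $A'$ and $x'$ be $A$ and $x$ with this coordinate removed, and let $f(q)=\|x'+q\|_1$.

Suppose the optimum makes an error of size $t$ at $i$. Then the other columns put a compensating load $t$ on each of the $d$ rows of $a_i$, at a total cost of at most $t$. Pair each of these rows with another row of the same block, and ask only that each *pair* carry load $t$. This relaxed problem cannot tell the two rows apart, so its solution splits the load about evenly. But the second rows have high prices, so an even split is expensive. This will be a contradiction.

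To make this precise, fix in each block two distinct rows $j_\ell,j'_\ell$ and two signs $\sigma_\ell,\sigma'_\ell$. Define

$$\alpha_\ell(q)=\sigma_\ell(A'q)_{j_\ell},\qquad\beta_\ell(q)=\sigma'_\ell(A'q)_{j'_\ell},\qquad U_\ell=(B_{j_\ell}\cup B_{j'_\ell})\setminus\{i\}.$$

For $J\subseteq[d]$ and $t>0$, the *merged program* minimizes $f(q)$ subject to:

- $(A'q)_j=0$ on every row other than the $2d$ chosen ones;
- $\alpha_\ell(q)=t$ and $\beta_\ell(q)=0$ for $\ell\notin J$;
- $\alpha_\ell(q)+\beta_\ell(q)=t$ and $\|q_{U_\ell}\|_2\le t/\Lambda$ for $\ell\in J$.

**Lemma 3.1.** *Fix the rows, the signs, $J$ and $t$. With probability at least $1-6^{-d}$ over $A'$, the merged program is either infeasible or has a minimizer $q$ with*

$$\sum_{\ell\in J}|\alpha_\ell(q)-\beta_\ell(q)|\le3dt/\Lambda.$$

*Proof.* For $\ell\in J$ and $l\in U_\ell$, let

$$\eta_{\ell l}=\sigma_\ell A_{j_\ell,l}+\sigma'_\ell A_{j'_\ell,l}\in\{\pm1\}.$$

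Let $\xi_{\ell l}=1$ if $l\in B_{j_\ell}$, and $\xi_{\ell l}=-1$ otherwise. The four possible choices of row and sign correspond bijectively to the four values of $(\xi_{\ell l},\eta_{\ell l})$.

Condition on the sets $U_\ell$, on $\eta$, and on all entries of $A'$ outside the merged rows. The $\xi_{\ell l}$ remain independent uniform signs. For $\ell\in J$,

$$\alpha_\ell+\beta_\ell=\sum_{l\in U_\ell}\eta_{\ell l}q_l,\qquad\alpha_\ell-\beta_\ell=\sum_{l\in U_\ell}\xi_{\ell l}\eta_{\ell l}q_l.$$

The conditioning therefore determines the program. If it is feasible, we can choose a minimizer $q$ without looking at $\xi$.

The variables $X_\ell=(\Lambda/t)(\alpha_\ell(q)-\beta_\ell(q))$, for $\ell\in J$, are then independent Rademacher sums of variance at most $1$. Thus $\mathbb E e^{|X_\ell|}\le2e^{1/2}$, and

$$\Pr\Big[\sum_{\ell\in J}|X_\ell|>3d\Big]\le(2e^{-5/2})^d\le6^{-d}.\qquad\square$$

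We now apply this to the actual optimum. Let $h=\widehat x-x$, where $\widehat x$ is a minimizer of (1) chosen as any function of $A$. Let $\mathcal E$ be the event that the conclusions of Lemmas 2.1(a) and 2.2 hold.

**Lemma 3.2.** *There is a constant $K=K(\Lambda)$ such that the following holds on $\mathcal E$, except with probability $O(n^{-2})$. For every $i$ with $|h_i|\ge K\rho$, more than $\ln n$ of the rows $j$ of column $i$ satisfy*

$$\|h_{B_j\setminus\{i\}}\|_2>\frac{|h_i|}{4\Lambda}.\tag{7}$$

*Proof.* Fix $i$. We discard several events of probability $O(n^{-3})$, and show that on the rest of $\mathcal E$ the conclusion holds for $i$.

Let $j_\ell$ be the row of column $i$ in block $\ell$. For the analysis only, draw $j'_\ell$ uniformly from the other $k-1$ rows of that block, independently across blocks. Column $i$ and these rows are jointly independent of $A'$. Each of the sequences $(j_\ell)$ and $(j'_\ell)$ consists of independent uniform rows.

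**Leaving out column $i$.** Let $h^0$ minimize $f$ over $\ker A'$, and let $v$ be an optimal dual vector for this problem. Choose both as functions of $A'$. Since $A'^\top v$ is a subgradient of $f$ at $h^0$,

$$f(q)\ge f(h^0)+\langle v,A'q\rangle\quad\text{for all }q.\tag{8}$$

On $\mathcal E$ the vector $v$ is tame. It is independent of $a_i$, so by Lemma 2.1(b) we may assume

$$|\langle v,a_i\rangle|\le14.\tag{9}$$

Extend $h^0$ by $h^0_i=0$. Then $(h^0,v)$ is stationary, so $\|v\|_1\ge1000k$ and $h^0$ satisfies (6).

These two properties, and the tameness of $v$, depend only on $A'$. When bounding the probability of a bad event involving $v$ or $h^0$, we may therefore fix an $A'$ that has them and use the randomness of the rows.

**Prices.** Call row $j$ *expensive* if $|v_j|>1/\lambda$. We have $\ln\cosh s\ge0.4s$ for $s\ge1$. By (5) and Markov's inequality, we may assume $\prod_\ell\cosh(\lambda v_{j_\ell})\le n^4$, and likewise for $(j'_\ell)$. Hence

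$$\sum_{\ell:\ j_\ell\text{ expensive}}|v_{j_\ell}|\le80,\qquad\sum_{\ell:\ j'_\ell\text{ expensive}}|v_{j'_\ell}|\le80.\tag{10}$$

By (5) and Jensen's inequality, the second sum has expectation at most $\ln n/(0.4\lambda)=20$. The full sum $\sum_\ell|v_{j'_\ell}|$ has expectation $\|v\|_1/k\ge1000$. Its inexpensive terms are thus independent variables in $[0,1/\lambda]$ with total mean at least $980$. By a Chernoff bound, except with probability $e^{-980\lambda/8}\le n^{-3}$,

$$\sum_\ell|v_{j'_\ell}|\ge490.\tag{11}$$

**Crowded rows.** Call row $j$ *crowded* for a vector $q$ if $\|q_{B_j}\|_2>K_0\rho$. Consider three counts:

- the rows $j_\ell$ that are crowded for $h^0$;
- the rows $j'_\ell$ that are crowded for $h^0$;
- the rows $j'_\ell$ that are crowded for $h$.

Condition on $A'$ for the first two counts, and on $A$ for the third. By (6), each block contributes independently with probability at most $50\Lambda/K_0$. A count therefore exceeds $\ln n$ with probability at most $2^d(50\Lambda/K_0)^{\ln n}$. This is at most $n^{-3}$ for a large enough constant $K_0$. Assume that all three counts are at most $\ln n$, and set $K=4\Lambda K_0$.

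**Merged programs.** Condition on $a_i$ and $(j'_\ell)$. We apply Lemma 3.1 to every choice of the following:

- $(\sigma_\ell)$, equal to the signs of $a_i$ or of $-a_i$;
- $(\sigma'_\ell)\in\{\pm1\}^d$ and $J\subseteq[d]$;
- $t=2^r\rho$ for an integer $0\le r\le\log_2n$.

The total failure probability is at most $2\cdot4^d(1+\log_2n)6^{-d}\le n^{-3}$. So we may assume that the conclusion holds for all these programs.

**The contradiction.** Suppose $|h_i|\ge K\rho$, but at most $\ln n$ rows of column $i$ satisfy (7). Lemma 2.2 gives $|h_i|\le n\rho$, so one of the values of $t$ above lies in $(|h_i|/2,|h_i|]$. Set

$$\sigma_\ell=-\operatorname{sign}(h_i)A_{j_\ell,i},\qquad u_\ell=\sigma_\ell v_{j_\ell},\qquad u'_\ell=|v_{j'_\ell}|,$$

and choose $\sigma'_\ell$ so that $u'_\ell=\sigma'_\ell v_{j'_\ell}$. Let $h'$ be $h$ with coordinate $i$ removed.

Form $J$ from $[d]$ in two steps. First delete every block in which $j_\ell$ or $j'_\ell$ is expensive. Then delete every remaining block in which $h'$ or $h^0$ has ℓ2 norm above $|h_i|/(4\Lambda)$ on the columns of $j_\ell$ or on those of $j'_\ell$. Since $K_0\rho\le|h_i|/(4\Lambda)$, the second step deletes at most $4\ln n$ blocks. Together with (10), this gives

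$$\sum_{\ell\notin J}(|u_\ell|+u'_\ell)\le2\cdot160+4\ln n\cdot\frac2\lambda=384.\tag{12}$$

Consider $\bar q=h^0+(t/|h_i|)(h'-h^0)$. Since $A'h'=-h_ia_i$ and $A'h^0=0$, we have $\alpha_\ell(\bar q)=t$ and $\beta_\ell(\bar q)=0$ in every block, and $A'\bar q$ vanishes on all other rows. For $\ell\in J$, convexity gives

$$\|\bar q_{U_\ell}\|_2\le\frac{\sqrt2\,|h_i|}{4\Lambda}\le\frac t\Lambda.$$

So $\bar q$ is feasible for the merged program.

The vector $x+h^0$ is feasible for (1), so $f(h')+|x_i+h_i|\le f(h^0)+|x_i|$. Hence $f(h')\le f(h^0)+|h_i|$, and by convexity $f(\bar q)\le f(h^0)+t$. Let $q$ be the minimizer given by Lemma 3.1. By (8),

$$\langle v,A'q\rangle\le f(q)-f(h^0)\le t.\tag{13}$$

On the other hand, the constraints of the program give

$$\begin{aligned}\langle v,A'q\rangle&=\sum_\ell\big(u_\ell\alpha_\ell(q)+u'_\ell\beta_\ell(q)\big)\\&=\frac t2\Big(\sum_\ell u_\ell+\sum_\ell u'_\ell+\sum_{\ell\notin J}(u_\ell-u'_\ell)\Big)+\sum_{\ell\in J}\frac{u_\ell-u'_\ell}2\big(\alpha_\ell(q)-\beta_\ell(q)\big).\end{aligned}$$

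By (9), (11) and (12), the first term is at least $\frac t2(-14+490-384)=46t$. The second has absolute value at most $3dt/(\lambda\Lambda)\le25t$. So $\langle v,A'q\rangle\ge21t$, which contradicts (13).

A union bound over $i$ completes the proof. □

## 4. ANALYSIS OF L1 MINIMIZATION

We first prove the two lemmas of Section 2.

*Proof of Lemma 2.1.* (a) We use the ε-net theorem [16]. For a class of VC dimension $D$ and $N\ge8/\epsilon$ independent samples, the probability that some set of measure at least $\epsilon$ contains no sample is at most $2(2N+1)^D2^{-\epsilon N/2}$.

If $v$ is not tame, then by symmetry the halfspace $\{a:\langle v,a\rangle>1\}$ has measure at least $\epsilon=n^{-1/2}/2$. Take $N=n-1$ and $D=m+1=O(n^{0.49}\log n)$, and take a union bound over the omitted column.

(b) If some $|v_j|>1$, then $|\langle v,a\rangle|>1$ with probability at least $1/(2k)>n^{-1/2}$. So $\|v\|_\infty\le1$.

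Thus $\langle v,a\rangle$ is a sum of $d$ independent symmetric terms bounded by $1$. We use the standard stopping argument of Hoffmann-Jørgensen [17, Ch. 6]. By Lévy's inequality, for any fixed order of the terms, some partial sum leaves $[-1,1]$ with probability at most $2n^{-1/2}$. When the running sum first leaves $[-2r,2r]$, it overshoots by at most $1$. For it then to leave $[-2r-2,2r+2]$, a partial sum of the remaining terms must leave $[-1,1]$. By induction,

$$\Pr[|\langle v,a\rangle|>2r]\le(2n^{-1/2})^r\qquad(r=0,1,2,\dots).$$

Taking $r=7$ gives the second claim. The left side of (5) equals

$$\mathbb Ee^{\lambda\langle v,a\rangle}\le\sum_{r\ge0}n^{(r+1)/4}(2n^{-1/2})^r\le n.\qquad\square$$

For Lemma 2.2 we need two estimates. The set $S$ may be larger than a block, so the first estimate relies on the random signs rather than on expansion.

**Lemma 4.1.** *Fix $y\in\mathbb R^n$ and a set $S$ with $|S|\le\kappa^2k$. With probability $1-O(n^{-2})$, every $h\in\ker A$ satisfies*

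$$\|h_S\|_1\le\frac{64}\kappa\big(\|h+y\|_1+\|y\|_2\big).$$

*Proof.* Call row $j$ *light* if $|B_j\cap S|\le5\kappa^2$. By Markov's inequality, each row of a given column is light with probability at least $3/4$, independently across blocks. So except with probability $ne^{-d/8}$, every column in $S$ has at least $d/2$ light rows.

Fix such positions of the nonzeros, and let $\mathbb E$ average over the signs. By Khintchine's inequality, for every $h$,

$$\mathbb E\|Ah\|_1\ge\frac1{\sqrt2}\sum_j\|h_{B_j}\|_2\ge\frac{d}{2\sqrt{10}\,\kappa}\|h_S\|_1.\tag{14}$$

Let $T$ be the convex hull of $\pm e_1,\dots,\pm e_n$ and, if $y\ne0$, of $\pm y/\|y\|_2$. Let

$$Z=\sup_{h\in T}\big|\,\|Ah\|_1-\mathbb E\|Ah\|_1\big|.$$

The rows of $A$ are now independent. Let $\zeta\in\{\pm1\}^m$ be uniform and let $s>0$. Symmetrization and contraction [17, Lemma 6.3 and Theorem 4.12] give

$$\mathbb Ee^{sZ}\le\mathbb E\exp\Big(4s\sup_{h\in T}|\langle\zeta,Ah\rangle|\Big)\le2(n+1)e^{8s^2d}.$$

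The last step holds because, at each vertex of $T$, $\langle\zeta,Ah\rangle$ is a Rademacher sum of variance $d$. Optimizing $s$ shows that, with probability $1-O(n^{-2})$,

$$Z\le10\sqrt{d\ln n}\le10d/\kappa^2.$$

Every $h$ lies in $(\|h+y\|_1+\|y\|_2)\,T$. So if $Ah=0$, the left side of (14) is at most $Z(\|h+y\|_1+\|y\|_2)$. The lemma follows since $20\sqrt{10}<64$. □

**Lemma 4.2.** *Let $y$ be as in Section 2, and let $b=Ay$. With probability at least $1-n^{-2}-de^{-k^{1/4}}$, we have $\|A^\top b\|_\infty\le2d\tau$, and every block satisfies*

$$\tfrac12k\rho^2\le\|b^{(\ell)}\|_2^2\le2k\rho^2,\qquad\sum_j\big(|b^{(\ell)}_j|-\sqrt\kappa\rho\big)_+^2\le\frac{k\rho^2}{\Lambda^2}.$$

*Proof.* For $|s|\le1/\tau$,

$$\mathbb Ee^{sb_j}=\prod_l\Big(1+\frac{\cosh(sy_l)-1}k\Big)\le e^{s^2\rho^2}.\tag{15}$$

The quantity $\langle a_l,b\rangle-dy_l$ is a sum of $d$ independent variables that obey the same bound. Taking $s=\tau/(2\rho^2)$, its absolute value exceeds $d\tau$ with probability at most $2e^{-d/(4\kappa^2)}\le n^{-3}$. A union bound over $l$ gives the first claim.

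Now fix a block. Taking $s=1/\rho$ in (15) gives $\Pr[|b_j|>r\rho]\le2e^{1-r}$. Let $R=k^{1/3}$ and $Y_j=\min(|b_j|/\rho,R)$. Except with probability $2ke^{1-R}$, no entry of the block is truncated. Since $\mathbb Eb_j^2=\rho^2$, the tail bound also gives

$$\tfrac34\le\mathbb EY_j^2\le1,\qquad\mathbb E(Y_j-\sqrt\kappa)_+^2\le4e^{1-\sqrt\kappa}\le\frac1{2\Lambda^2}.$$

Consider the sums $\sum_jY_j^2$ and $\sum_j(Y_j-\sqrt\kappa)_+^2$ over the block. Changing the row and sign of column $l$ changes each by at most $4R|y_l|/\rho$. The squares of these bounds add up to $16R^2k$. By McDiarmid's inequality, each sum is within $k/(4\Lambda^2)$ of its mean, except with probability $2\exp(-k^{1/3}/(128\Lambda^4))$.

For large $k$, the total failure probability of the block is at most $e^{-k^{1/4}}$. □

*Proof of Lemma 2.2.* Assume the conclusions of Lemmas 2.1(a), 4.1 and 4.2. Let $(h,v)$ be stationary, so that $v$ is tame. Set

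$$M=\|h+y\|_1,\qquad g=A^\top v,\qquad G=\langle v,b\rangle=\langle g,h+y\rangle.$$

We first bound $M$ from below. Since $A(h+y)=b$,

$$\tfrac12dk\rho^2\le\|b\|_2^2=\langle A^\top b,h+y\rangle\le2d\tau M.$$

So $M\ge\kappa k\rho/4$. In particular $M\ge\|y\|_2$, and Lemma 4.1 gives $\|h_S\|_1\le M/8$.

Next we compare $G$ with $M$, one coordinate at a time. Suppose that (4) holds at $l$. If $l\notin S$, then $y_l=x_l$, so $g_l(h_l+y_l)=|h_l+y_l|$. If $l\in S$, then

$$g_l(h_l+y_l)\ge|x_l+h_l|-|x_l-y_l|\ge\tau-|h_l|\ge|h_l+y_l|-2|h_l|.$$

At the exceptional index, if there is one, $g_i(h_i+y_i)\ge|h_i+y_i|-15\tau$. Hence

$$G\ge M-2\|h_S\|_1-15\tau\ge M/2\ge\kappa k\rho/8.\tag{16}$$

Finally we bound $G$ from above. Let $r_\ell=\|v^{(\ell)}\|_2/\sqrt k$. The function $s\mapsto\cosh\sqrt s$ is convex, so (5) gives $\prod_\ell\cosh(\lambda r_\ell)\le n$. Therefore

$$\sum_\ell r_\ell\le\frac{d\ln2+\ln n}\lambda\le8\Lambda.$$

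Cauchy–Schwarz in each block gives $G\le\sqrt2\,k\rho\sum_\ell r_\ell\le12\Lambda k\rho$. By (16), $M\le24\Lambda k\rho$.

If instead we split each $|b_j|$ at $\sqrt\kappa\rho$ and apply Cauchy–Schwarz to the excess, we get

$$G\le\sqrt\kappa\rho\|v\|_1+8k\rho.$$

By (16), $\|v\|_1\ge(\kappa/8-8)k/\sqrt\kappa\ge1000k$. □

It remains to turn Lemma 3.2 into an ℓ2 bound. That lemma says that large errors must collide often, while expansion says that they cannot.

*Proof of Theorem 1.2.* Suppose first that $x$ has at most $\kappa^2k$ nonzeros, and let $S$ be its support. For any minimizer, $\|x+h\|_1\le\|x\|_1$ implies $\|h\|_1\le2\|h_S\|_1$. Lemma 4.1 with $y=0$ then forces $h=0$.

Otherwise, use the notation of Section 2, and choose a minimizer for which $\|h\|_2$ is largest. Assume $\mathcal E$ and the conclusion of Lemma 3.2.

Let $\epsilon=1/(400\Lambda^3)$, and write $N(T)$ for the set of rows met by a set $T$ of columns. For a small enough constant $\delta>0$, with probability $1-O(n^{-2})$,

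$$d|T|-|N(T)|\le\epsilon d|T|\quad\text{whenever }|T|\le2\delta k.\tag{17}$$

To see this, expose the nonzeros of $T$ one at a time. Each lands in an occupied row with probability at most $2\delta$. So $T$ fails with probability at most $2^{d|T|}(2\delta)^{\epsilon d|T|}\le e^{-d|T|}$, and we can sum over $T$.

Assume (17) as well. The total failure probability is at most $1/n+de^{-k^{1/4}}$.

Let $L=\{i:|h_i|\ge K\rho\}$. By Lemma 2.2, $|L|\le24\Lambda k/(K-1)$. Lemma 3.2 remains true when $K$ is increased, so we may assume $|L|\le\delta k$. We claim that

$$\|h_L\|_2^2\le\tfrac12\|h\|_2^2.\tag{18}$$

We may suppose that $L$ is nonempty. Number the coordinates in order of decreasing $|h_l|$, so that $L$ comes first. Let $c_l$ be the number of rows of column $l$ that contain an earlier column belonging to $L$. By Lemma 3.2,

$$\frac{\ln n}{16\Lambda^2}\|h_L\|_2^2\le\sum_j\sum_{i\in B_j\cap L}\min\big(h_i^2,\|h_{B_j\setminus\{i\}}\|_2^2\big)\le2\sum_lc_lh_l^2.\tag{19}$$

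For the second inequality, consider a row that meets $L$. Bound the term of its first column by the second argument of the minimum, and every other term by the first argument.

We now show that $\sum_{l\le s}c_l\le3\epsilon ds$ for every $s$. For $s\le|L|$, this follows directly from (17). For $s>|L|$, split the coordinates $|L|+1,\dots,s$ into at most $s/|L|$ groups of size at most $|L|$. Applying (17) to the union of $L$ and one group shows that the group contributes at most $2\epsilon d|L|$. The total is then at most $\epsilon d|L|+2\epsilon ds$.

Since $h_l^2$ is nonincreasing, summation by parts gives $\sum_lc_lh_l^2\le3\epsilon d\|h\|_2^2$. With (19) and $d\le2\Lambda\ln n$,

$$\|h_L\|_2^2\le192\Lambda^3\epsilon\|h\|_2^2,$$

which proves (18).

Outside $L$, the entries of $h+y$ are at most $(K+1)\rho$ in absolute value. By Lemma 2.2,

$$\|h_{\overline L}\|_2\le\sqrt{(K+1)\rho\cdot24\Lambda k\rho}+\|y\|_2=O(\sqrt k\rho).$$

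By (18), $\|h\|_2=O(\sqrt k\rho)$. By our choice of $h$, this holds for every minimizer.

Every minimizer thus has $\|h+y\|_2=O(\sqrt k\tau)$, and $\|h+y\|_1=O(k\tau)$ by Lemma 2.2. The constants depend only on $\Lambda$. Hölder's inequality gives $\|h+y\|_p=O(k^{1/p}\tau)$ for $1\le p\le2$. By (3),

$$\|h\|_p\le\|h+y\|_p+\|y\|_p=O(\|x-H_k(x)\|_p).\qquad\square$$

## 5. CONCLUSION

For $(\log\log n)^5\le k\le n^{0.49}$, L1 minimization has the same $\ell_2/\ell_2$ guarantee on Count-Sketch as on a Gaussian matrix, with the same order of rows. The constants in our proof are very large, and we have not tried to reduce them. We also assume exact measurements, and for larger $k$ we need padding.

The median estimator of [3] has a stronger guarantee: it bounds the error in every coordinate by $O(\|x-H_k(x)\|_2/\sqrt k)$. Lemma 3.2 rules out isolated large errors, but it allows a large error to rest on many somewhat smaller ones. We do not know whether L1 minimization also achieves the coordinatewise bound.
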